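# Sojourn times in FB queues in series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson stream of customers passes through $n$ single-server stations, each using the Foreground-Background (FB) discipline. A customer has the same service time at every station, and its attained service is counted anew at each of them. Let $V_n$ be the stationary sojourn time. We consider an arbitrary load $\rho\in(0,1)$ and service times with a finite moment of order larger than two. We prove that $EV_n$ is exponentially large in $n$ for infinitely many $n$, and at least $n^{1+c}$ for all large $n$, where $c>0$. Under processor sharing it is linear in $n$. The decay rate of $V_n$ is exponentially small in $n$, for all $n$. For deterministic service times we compute this decay rate, show that no work-conserving discipline has a smaller one, and prove that $\limsup V_n^{1/n}=1/(1-\rho)$ almost surely.

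## 1 Introduction

The time that a customer needs to cross a network depends on the length of its route and on the discipline used along the way. In this paper we study this dependence for a line of stations that all use the Foreground-Background (FB) discipline, and we compare the outcome with PS, LIFO and FIFO.

The *age* of a customer at a station is the service it has obtained there. An FB server divides its capacity equally among the customers of smallest age. The discipline is also known as LAS; see [15] for a survey.

The single FB queue is well understood. If the service times have a decreasing failure rate, FB minimises the queue length among the disciplines that do not know the service times (Righter and Shanthikumar [16]). Its weak point is the tail of the sojourn time. Write $\underline{dr}(X)$ and $\overline{dr}(X)$ for the lower and upper limits of $-x^{-1}\log P(X>x)$ as $x\to\infty$, and $dr(X)$ for the *decay rate* when they agree. Mandjes and Nuyens [14] studied the M/G/1 FB queue with arrival rate $\lambda$ and a service time $B$ that has an exponential moment. They showed that the sojourn time has decay rate

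$$\sup_\beta h(\beta),\qquad\text{where } h(\beta)=\beta-\lambda(Ee^{\beta B}-1). \tag{1}$$

This is the decay rate of the busy period, and the smallest that a work-conserving discipline can have. Scully and van Kreveld [17] determined which age-based priority rules share this property.

Much less is known about networks. Auchmann and Urvoy-Keller [2] gave preliminary results on the output of the M/M/1 FB queue and on mean sojourn times in tandem. FB can destabilise a bandwidth-sharing network (Verloop, Borst and Núñez-Queija [18]) and a re-entrant line (Kruk [11]). Stations in series, however, are stable at every load below one, and for the classical disciplines the delay grows slowly with their number $n$. It is linear under PS. Under FIFO, with exponential service times that are kept along the route, it is of order $n\log n$; see Burchard, Liebeherr and Ciucu [6]. Exponential delays are known from adversarial models, in which the injections and routes are chosen to produce them [1].

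We consider stations $1,2,\dots$, each with one FB server of unit speed. Customers enter station 1 according to a Poisson process of rate $\lambda$ and visit the stations in order. Their service times are i.i.d. copies of $B>0$, with distribution $F$. A customer needs the same service time at every station, and starts each visit at age zero. The load $\rho=\lambda EB$ lies in $(0,1)$. Let $V_n$ be the time that a customer in the stationary line spends in the first $n$ stations. Our main result is as follows.

**Theorem 1.** *Suppose that $EB^{2+\eta}<\infty$ for some $\eta>0$. There are constants $g>1$ and $c,C>0$, depending only on $\lambda$ and $F$, with the following properties.*

*(i) For every sufficiently large $n$ there is a $k$ with $c\log n\le k\le n$ and*

$$P\big(V_k>c\,n\,g^k/k^2\big)\ge c\,k^{-7}. \tag{2}$$

*(ii) The mean sojourn time satisfies $EV_n\ge n^{1+c}$ for all large $n$, and*

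$$g\le\limsup_{n\to\infty}(EV_n)^{1/n}\le(1-\rho)^{-2}.$$

*(iii) For every $n$ we have $\overline{dr}(V_n)\le Cg^{-n}$. If $B$ has an exponential moment, then also $\underline{dr}(V_n)\ge c(1-\rho)^n$.*

The load may be arbitrarily small, and there is no cross traffic or feedback. The theorem covers exponential service times. It also covers gamma and Weibull distributions with shape parameter below one, for which FB is the best choice, in the sense of [16], at a station in isolation.

More can be said when $F$ has an atom at its endpoint $x_F=\sup\{u:F(u)<1\}$. For $u\ge0$ put $\Phi(u)=\min\{\beta\ge0:h(\beta)\ge u\}$, with $\min\emptyset=\infty$, and define

$$\varphi_0(\theta)=0,\qquad \varphi_{k+1}(\theta)=\Phi\big(\theta+\varphi_k(\theta)\big),\qquad \theta_n=\sup\{\theta\ge0:\varphi_n(\theta)<\infty\}.$$

Note that $\theta_1$ is the rate in (1).

**Theorem 2.** *(i) If $P(B=x_F)>0$, then Theorem 1 holds with $g=1/(1-\lambda x_FP(B=x_F))$. Moreover, a customer with service time $x_F$ almost surely has $\limsup_n V_n^{1/n}\ge g$.*

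*(ii) If $B$ is deterministic, then*

$$\limsup_{n\to\infty}V_n^{1/n}=\limsup_{n\to\infty}(EV_n)^{1/n}=\frac1{1-\rho}\quad\text{almost surely},$$

*and $EV_n\ge\exp(cn^{1/3})$ for all large $n$. Furthermore $dr(V_n)=\theta_n$ for every $n$, and no work-conserving discipline has a smaller decay rate.*

The mechanism is the following. Faced with a large group of long customers, an FB server brings all of them to some age $a$ before it lets any go. For suitable $a$, the group then leaves faster than the next station can bring it to age $a$, so it is held together again. Meanwhile it collects the long customers that come from behind, and its size is multiplied at every station. A backlog that grows as it moves between stations is familiar from the instability examples of Kumar and Seidman [12] and Bramson [5].

The difficulty is that the stream feeding the group has already passed many FB stations, and its law is unknown. We handle this with a dichotomy. Either long delays are already common in that stream, or it is regular enough for a moderate burst to grow exponentially. In the second case the growing bursts would be too frequent to fit on the time axis.

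Section 2 contains the notation, the bounds that hold for all work-conserving disciplines, and two lemmas. Theorems 1 and 2 are proved in Sections 3 and 4. Section 5 compares FB with other disciplines and states what remains open.

## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 1.** We have $0<\rho<1$, and $EB^{2+\eta}<\infty$ for some $\eta>0$.

The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $\lambda$ and $F$. Sample paths are right-continuous. A customer whose service is complete at time $t$ leaves at $t$, even if others arrive at that moment. Customers *enter* the line and *reach* a station.

The stationary line is obtained by applying the construction of Loynes to one station after another; see [3]. Each station receives stationary ergodic input that brings work at rate $\rho$. Its busy periods are therefore finite, and its workload is

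$$W(t)=\sup_{u\le t}\{\text{work reaching the station in }(u,t]-(t-u)\}. \tag{3}$$

The evolution up to time $t$ depends only on the customers that entered up to time $t$. The law of $V_n$ is that of a typical customer, that is, the Palm law.

We first bound the sojourn time under arbitrary work-conserving disciplines. The argument is a stochastic counterpart of the growth of burstiness bounds in the calculus of Cruz [8]. Put $G=1/(1-\rho)$.

**Proposition 3.** *Consider a stationary line with arbitrary work-conserving disciplines. Then $EV_n\le CG^{2n}$. If $B$ has an exponential moment, then*

$$\underline{dr}(V_n)\ge\theta_n,\qquad cG^{-n}\le\theta_n\le CG^{-n},\qquad P(V_n>x)\le CG^n\exp(-cG^{-n}x).$$

**Proof** For a customer entering at time 0, let $A[0,t]$ be the work entering in $[0,t]$, its own included. Put $L_0=0$ and

$$L_k=\min\{t\ge L_{k-1}:t-L_{k-1}\ge A[0,t]\}.$$

Let $K_n$ be the number of customers entering in $[0,L_n]$. By translation, these variables are defined for every customer. We claim that

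$$P(V_n>x)\le E[K_n;\,L_n>x]. \tag{4}$$

Let a tagged customer leave station $n$ at time $\sigma_{n+1}$. For $k=n,\dots,1$ in turn, a departure from station $k$ occurs at $\sigma_{k+1}$. Let $\sigma_k<\sigma_{k+1}$ be the start of the busy period to which this departure belongs. Here busy periods not separated by an idle interval count as one.

A customer that reaches station $k\ge2$ at or after $\sigma_k$ must have reached station $k-1$ at or after $\sigma_{k-1}$. Hence it entered at or after $\sigma_1$. This applies in particular to the tagged customer.

Take $\sigma_1$ as the origin of time. Station $k$ is busy on $[\sigma_k,\sigma_{k+1})$, so $t-\sigma_k<A[0,t]$ on this interval. By induction, $\sigma_{k+1}\le L_k$. The whole sojourn of the tagged customer thus lies in the interval $[0,L_n]$ of the customer entering at $\sigma_1$. Assign the former customer to the latter. At most $K_n1\{L_n>x\}$ customers with $V_n>x$ are assigned to any one customer, and (4) follows by stationarity.

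Put $m_0=B$ and $m_k=L_k-L_{k-1}=A[0,L_k]$. Given the past up to $L_k$, the variable $m_{k+1}$ is distributed as an M/G/1 busy period with initial work $m_k$. Its conditional mean is $Gm_k$ and its conditional variance is $\lambda G^3m_kEB^2$. Hence $Em_k^2\le CG^{2k}$ and $EL_n^2\le CG^{2n}$. Wald's identity $E(K_n-1-\lambda L_n)^2=\lambda EL_n$ gives $EK_n^2\le CG^{2n}$. Integrating (4), we find $EV_n\le E[K_nL_n]\le CG^{2n}$.

Now let $B$ have an exponential moment, and let $m$ be a busy period with initial work $w$. Stopping the martingale $\exp(\beta A(0,t]-\lambda t(Ee^{\beta B}-1))$ at $m$ gives $Ee^{h(\beta)m}\le e^{\beta w}$. Thus $Ee^{um}\le e^{\Phi(u)w}$. Successive conditioning yields

$$Ee^{\theta L_n}\le Ee^{\varphi_n(\theta)B}\le C,\qquad 0\le\theta<\theta_n.$$

The last step holds because $h(\varphi_n(\theta))\ge0$ and the set $\{\beta\ge0:h(\beta)\ge0\}$ is bounded.

Since $\Phi(u)\ge Gu$, the boundedness of this set also gives $\theta_n\le CG^{-n}$. For small $u$ we have $\Phi(u)\le Gu+Cu^2$. If $\theta G^n$ is small, induction on $k\le n$ therefore shows that

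$$G^{-k}(\theta+\varphi_k(\theta))\le\theta/\rho+C\theta^2G^n\le2\theta/\rho.$$

Hence $\theta_n\ge cG^{-n}$.

The tail bound now follows from (4) and the Cauchy–Schwarz inequality. Finally, $K_n$ has all moments, because $L_n$ has an exponential moment and the arrivals are Poisson. Hölder's inequality bounds (4) by $(EK_n^q)^{1/q}P(L_n>x)^{1-1/q}$ for every $q>1$. This gives $\underline{dr}(V_n)\ge\theta_n$. ∎

We return to FB and use truncated service times, as in [14]. For $0<y\le\infty$ put $\rho(y)=\lambda E(B\wedge y)$, and let

$$W_k^y(t)=\sum(B_i\wedge y-\text{age of }i)^+,$$

where the sum runs over the customers $i$ at station $k$ at time $t$. We write $W_k=W_k^\infty$. Since the youngest customers are served, the following facts hold for any input.

- **(F1)** $W_k^y$ jumps by $B_i\wedge y$ when customer $i$ arrives, and decreases at unit rate while it is positive.
- **(F2)** A customer with service time $y$ leaves station $k$ at the first time $t$ after its arrival at which $W_k^y(t-)=0$.
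- **(F3)** Consequently, a customer does not leave a station before one that arrived no later and has no larger service time.

The next lemma selects the age $a$ mentioned in the introduction. For $a>0$ define

$$r=\lambda E[B;B\le a],\qquad \chi(y)=\lambda aP(B\ge y)-\frac{1-r}{1-\rho}\,\lambda E(B-y)^+,\quad y\ge a.$$

**Lemma 4.** *There is an $a>0$ with $\chi(a)>0$. If $P(B=x_F)>0$, one may take $a=x_F$.*

**Proof** Put $\Pi(a)=E(B-a)^+$. If $x_F<\infty$, then $\Pi(a)\le(x_F-a)P(B\ge a)$. So any $a$ with $P(B\ge a)>0$ and $x_F-a<(1-\rho)a$ will do.

Let $x_F=\infty$, and suppose that no $a$ works. Since $r\to\rho$ as $a\to\infty$, we have $aP(B\ge a)\le(1+\eta)\Pi(a)$ for all large $a$. Thus $(\log\Pi)'(a)\ge-(1+\eta)/a$ almost everywhere on a half-line, and $\Pi(a)\ge ca^{-1-\eta}$ there. This contradicts

$$\Pi(a)\le a^{-1-\eta}E[B^{2+\eta};B>a]=o(a^{-1-\eta}).\qquad∎$$

Fix such an $a$, taking $a=x_F$ if $P(B=x_F)>0$. The function $\chi$ is left-continuous and tends to zero. We may therefore define

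$$y_k=\max\Big\{y\ge a:\chi(y)\ge\frac{\chi(a)}2\Big(1+\frac1k\Big)\Big\},\qquad k=1,2,\dots,\infty.$$

Then $a\le y_1\le y_2\le\dots\le y_\infty<\infty$. Put

$$p=\lambda aP(B\ge y_\infty)\in(0,\rho],\qquad g=1/(1-p).$$

With $w_k=k^{-2}$ and $\chi(\infty+)=0$, the definition of $y_k$ gives

$$\chi(y_k)-\chi(y+)\ge\tfrac14\chi(a)\,w_k,\qquad y_{k+1}\le y\le\infty. \tag{5}$$

If $P(B=x_F)>0$, then all $y_k$ equal $x_F$, and $g$ has the value stated in Theorem 2. In that case (5) also holds with $w_k=1$.

Finally we need a uniform law of large numbers. We identify a finite set of customers with the counting measure of their service times. For a signed measure $\mu$ put

$$\|\mu\|=\sup_y\Big|\int_{(0,y]}b\,\mu(db)\Big|.$$

If $f(b)/b$ is non-increasing with values in $[0,1]$, then $f(b)/b$ is a mixture of indicators of initial intervals, and so $|\int f\,d\mu|\le\|\mu\|$. Below we integrate only the functions

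$$b\wedge y,\qquad b1\{b\le a\},\qquad a1\{z\le b\le y\}\quad(a\le z\le y\le\infty).$$

Each is of this type or a difference of two such functions. Each integral is therefore at most $2\|\mu\|$ in absolute value.

Let $I_t=(0,t]$ for $t\ge0$ and $I_t=(t,0]$ for $t<0$. Let $\mathcal A(t)$ be the set of customers entering in $I_t$.

**Lemma 5.** *For $s\ge1$, with probability at least $1-Cs^{-1/2}$,*

$$\|\mathcal A(t)-\lambda|t|F\|\le(|t|\vee s)^{3/4}\qquad\text{for all }t\in\mathbb R.$$

**Proof** For $t\ge0$ let $M(t,y)$ be the integral of $b$ over $(0,y]$ with respect to $\mathcal A(t)-\lambda tF$. This is a martingale in each variable, and $\sup_y|M(t,y)|$ is a submartingale in $t$. Two applications of Doob's inequality give

$$E\sup_{t\le T,\,y}M(t,y)^2\le16\lambda T\,EB^2.$$

So $\sup_{t\le T,\,y}|M(t,y)|$ exceeds $(T/2)^{3/4}$ with probability at most $CT^{-1/2}$. Sum over $T=2^js$, $j\ge0$, and treat negative times in the same way. ∎

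We also use the maximal ergodic inequality. It states that a stationary non-negative sequence $(X_j)$ satisfies $P(\sup_m m^{-1}(X_1+\dots+X_m)>v)\le EX_1/v$ for $v>0$.

## 3 Proof of Theorem 1

We begin with a sample-path lemma, which shows that a burst added to a sufficiently regular line grows from station to station. In this lemma $w_k=k^{-2}$. If $P(B=x_F)>0$, the choice $w_k=1$ is allowed as well; it will be used in Section 4.

Let $s>0$, and let $\varepsilon>0$ satisfy $\sqrt\varepsilon\le p/2$. Until $\varepsilon$ is fixed, the constants $c,C$ do not depend on it. Define

$$s_0=s,\qquad s_k=\frac{s_{k-1}}{1-p+\sqrt\varepsilon\,w_k}.$$

Then $(1-p/2)^{-1}\le s_k/s_{k-1}\le g$, and hence $s\le Cw_ks_{k-1}$. Moreover,

$$csg^k\le s_k\le sg^k\qquad\text{if }w_k=k^{-2}. \tag{6}$$

Let $\Delta_k(u,t)$ be the total service time of the customers that are in stations $1,\dots,k$ at exactly one of the times $u$ and $t$. The customers counted by $\Delta_k(0,t)$ form the symmetric difference of $\mathcal A(t)$ and the set that leaves station $k$ during $I_t$.

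For $1\le n\le\infty$, we call the line *$n$-quiet* if, for all real $t$ and all integers $k$ with $1\le k\le n$,

$$\|\mathcal A(t)-\lambda|t|F\|+\Delta_k(0,t)\le\varepsilon w_k(|t|\vee s_k). \tag{7}$$

A *burst* is an independent Poisson stream $\mathcal S$ of extra customers, with rate $\lambda/\varepsilon$ on $(0,\varepsilon s]$ and service times drawn from $F$. Let $u_1$ be the entry time of its first customer with service time at least $a$. We call the burst *regular* if this customer exists and the following two conditions hold.

- We have $\|\mathcal S-\lambda sF\|\le\varepsilon s$.
- For $u_1<t\le\varepsilon s$, more than $(t-u_1)/a$ of its customers with service time at least $a$ enter in $[u_1,t)$.

The second condition holds if the first busy period of an M/D/1 queue with load $\lambda aP(B\ge a)/\varepsilon\ge2$ is infinite. That event has probability larger than $3/4$. Together with Lemma 5, this shows that for fixed $\varepsilon$ and large $s$ the burst is regular with probability at least $1/2$.

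Adding the burst to the *original* line gives the *perturbed* line. The two lines agree up to time 0. A customer is *marked* if it belongs to the burst or enters after time $\varepsilon s$.

**Lemma 6.** *Let $\varepsilon$ be sufficiently small, depending only on $\lambda$ and $F$. Suppose that the original line is $n$-quiet and that the burst is regular. Then, for every $k\le n$, no marked customer with service time at least $y_\infty$ leaves station $k$ of the perturbed line before time $s_k-s$.*

**Proof** We write $W^\circ_k$ for the workloads in the original line and $W_k^y$ for those in the perturbed line. The symbols $\mathcal A$ and $\Delta_k$ refer to the original line, and $\Delta_0=0$.

Let $k\le n$. By (7), the work reaching station $k$ or $k+1$ of the original line during $I_t$ is within $C\varepsilon w_k(|t|\vee s_k)$ of $\rho|t|$. Insert this in (3) and use $|u|\le|t|+(t-u)$. For small $\varepsilon$ we get

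$$W_k^\circ(t)+W_{k+1}^\circ(t)\le C\varepsilon w_k(|t|\vee s_k). \tag{8}$$

By induction we construct times $u_k\le R_{k-1}$, with $\varepsilon s=R_0<R_1<\cdots$, that have the following properties.

- **(H1)** From time $R_{k-1}$ on, stations $1,\dots,k-1$ are in the same state in both lines.
- **(H2)** We have $u_k+s\ge s_{k-1}$, and no marked customer with service time at least $y_k$ reaches station $k$ before $u_k$.
- **(H3)** We have $W_k^a(t-)>0$ for $u_k<t\le R_{k-1}$. Also $W_k^a(R_{k-1})>0$ and $W_k(R_{k-1})\ge W_k^\circ(R_{k-1})$.

For $k=1$ these follow from the regularity of the burst. Assume that they hold for some $k\le n$.

*Step 1: the input of station $k$.* For $t\ge R_{k-1}$ put $e(t)=\varepsilon w_k(t+s)$. Since $t+s\ge s_{k-1}$, both $\varepsilon s$ and $\varepsilon w_k(t\vee s_k)$ are at most $Ce(t)$.

By (H1), the customers that reach station $k$ during $(0,t]$ are those that do so in the original line, together with the burst. This set differs from $\mathcal A(t)\cup\mathcal S$ by customers of total service time $\Delta_{k-1}(0,t)$. Its unmarked members are counted by $\Delta_{k-1}(0,t)$ or belong to $\mathcal A(\varepsilon s)$. By (7), the latter set has total service time at most $C\varepsilon s$. Hence

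$$\|\mu_t-\lambda(t+s)F\|\le Ce(t), \tag{9}$$

where $\mu_t$ is either the set of all customers reaching station $k$ during $(0,t]$, or the set of marked ones.

For $t>R_{k-1}$ we may take left limits and replace $(0,t]$ by $(0,t)$. By subtraction, for $R_{k-1}<u\le t$ the set reaching station $k$ during $[u,t)$ is within $Ce(t)$ of $\lambda(t-u)F$.

For $a\le y\le\infty$ define

$$\tau(y)=\min\{t>R_{k-1}:W_k^y(t-)=0\}.$$

These times are finite by (9) and non-decreasing in $y$. Put $u_{k+1}=\tau(y_{k+1})$ and $R_k=\tau(\infty)$. By (H2), (H3) and (F2),

$$\text{no marked customer with service time }b\ge y_k\text{ leaves station }k\text{ before }\tau(b). \tag{10}$$

*Step 2: growth.* Let $t=\tau(a)$, and consider the marked customers with service time at least $y_k$ that reach station $k$ before $t$. They arrive at or after $u_k$, and each has received at least $a$ units of service by time $t$. Thus (9) gives

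$$t-u_k\ge(p-C\varepsilon w_k)(t+s).$$

Therefore $(1-p+C\varepsilon w_k)(t+s)\ge u_k+s\ge s_{k-1}$. If $C\varepsilon\le\sqrt\varepsilon$, it follows that $\tau(a)+s\ge s_k$. Together with (10), this proves the assertion of the lemma for $k$, as well as (H2) for $k+1$.

*Step 3: release from station $k$.* We show that, for $a\le z\le y\le\infty$,

$$(1-\rho)(\tau(y)-\tau(z))\le(\rho(y)-\rho(z))(\tau(z)+s)+Ce(\tau(y)). \tag{11}$$

By (F1), $\tau(y)-\tau(z)$ equals $W_k^y(\tau(z)-)$ plus the sum of $B_i\wedge y$ over the arrivals in $[\tau(z),\tau(y))$. By Step 1, that sum is at most $\rho\,(\tau(y)-\tau(z))+Ce(\tau(y))$.

Since $W_k^z(\tau(z)-)=0$, a customer contributes at most $B_i\wedge y-B_i\wedge z$ to $W_k^y(\tau(z)-)$. We sum this bound over the arrivals in $(0,\tau(z))$ and apply (9). The customers already at the station at time 0 contribute at most $W^\circ_k(0)$, which is at most $Ce(\tau(y))$ by (8). This proves (11).

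Taking $z=a$ and $y=\infty$ in (11) gives $R_k+s\le C(\tau(a)+s)$ for small $\varepsilon$. With $T=\tau(y_k)+s$, all the errors $e(\tau(y))$ are therefore at most $C\varepsilon w_kT$.

*Step 4: capture at station $k+1$.* Let $z=y_k$ and $z\le y\le\infty$. By (10) and (F2), two disjoint groups of customers reach station $k+1$ during $[\tau(z),\tau(y)]$:

- the marked customers with service time in $[z,y]$ that reached station $k$ before $\tau(z)$;
- the customers with service time at most $a$ that reached station $k$ during $[\tau(z),\tau(y))$.

We add up their service times, truncated at $a$, and subtract the elapsed time. By Step 1 and (11),

$$\begin{aligned}
W_{k+1}^a(\tau(y))&\ge\lambda aP(z\le B\le y)\,T-(1-r)(\tau(y)-\tau(z))-C\varepsilon w_kT\\
&\ge\Big(\lambda aP(z\le B\le y)-\frac{1-r}{1-\rho}(\rho(y)-\rho(z))-C\varepsilon w_k\Big)T\\
&=\big(\chi(y_k)-\chi(y+)-C\varepsilon w_k\big)T.
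\end{aligned}$$

For small $\varepsilon$, (5) now yields

$$W_{k+1}^a(\tau(y))\ge\tfrac18\chi(a)\,w_kT,\qquad y_{k+1}\le y\le\infty. \tag{12}$$

The function $\rho(\cdot)$ is continuous on $[a,\infty]$. We can thus partition $[y_{k+1},\infty]$ by finitely many points between which it increases by at most $\varepsilon w_k$. By (11), the values of $\tau$ at consecutive points differ by at most $C\varepsilon w_kT$. For small $\varepsilon$ this is less than the right-hand side of (12). Since $W^a_{k+1}$ decreases at rate at most one, we conclude that $W_{k+1}^a(t-)>0$ for $u_{k+1}<t\le R_k$.

Further, (8) gives $W^\circ_{k+1}(R_k)\le C\varepsilon w_kT$. For small $\varepsilon$ this is less than $W_{k+1}^a(R_k)$, by (12). So (H3) holds for $k+1$.

*Step 5: coupling.* After $R_{k-1}$, station $k$ has the same arrivals in both lines. The inequality $W_k\ge W_k^\circ$ from (H3) therefore persists, and both workloads vanish at $R_k-$. From $R_k$ on, station $k$ is in the same state in both lines. This is (H1) for $k+1$.

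None of the conditions on $\varepsilon$ depended on $k$ or $s$, so the induction is complete. ∎

For the rest of this section we take $w_k=k^{-2}$ and fix a sufficiently small $\varepsilon$. The next lemma shows that the line is likely to be quiet unless long sojourn times are common.

**Lemma 7.** *There are constants $\kappa>0$ and $s_*\ge1$ such that the line is $n$-quiet with probability at least $1/2$ whenever $s\ge s_*$ and*

$$\sum_{k=1}^nk^2\,P\big(V_k>\kappa sg^k/k^2\big)^{1/2}\le\kappa. \tag{13}$$

**Proof** Let $0<\delta<1$, and put $x_k=\delta w_ks_k$ and $q_k=E[B;V_k>x_k]$. For large $s$ we have $s_k^{-1/4}\le\delta w_k$ for all $k$. So by Lemma 5, with probability at least $3/4$,

$$\|\mathcal A(t)-\lambda|t|F\|\le\delta w_k(|t|\vee s_k)\qquad\text{for all }t\text{ and }k.$$

Consider the customers counted by $\Delta_k(0,t)$. Those with $V_k\le x_k$ entered during $(-x_k,0]$ or $(t-x_k,t]$. On the event just described, their total service time is at most $C\delta w_k(|t|\vee s_k)$.

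Each of the others enters the line or leaves station $k$ during $I_t$. For every customer with $V_k>x_k$, place a mass equal to its service time at its entry time, and another such mass at its departure time from station $k$. The resulting random measure $\xi_k$ is stationary, with intensity $2\lambda q_k$. Apply the maximal ergodic inequality to its masses on consecutive intervals of length $s_k$, on both sides of the origin. Except with probability $4\lambda q_k/(\delta w_k)$,

$$\xi_k(I_t)\le2\delta w_k(|t|\vee s_k)\qquad\text{for all }t.$$

Choose $\delta$ so small that these three bounds imply (7). The line is then $n$-quiet with probability at least

$$\frac34-\frac{4\lambda}\delta\sum_{k\le n}k^2q_k.$$

Since $q_k\le(EB^2)^{1/2}P(V_k>x_k)^{1/2}$, this is at least $1/2$ by (6) and (13), provided that $\kappa$ is small. ∎

We now view the burst as a fluctuation of the Poisson input itself.

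**Proposition 8.** *Let $s_*$ be sufficiently large. If $s\ge s_*$ and (13) holds, then*

$$P(V_n>csg^n)\ge e^{-Cs}\qquad\text{and}\qquad s\ge cn.$$

**Proof** Let $P$ and $Q$ be the laws of the original and the perturbed input. Under $Q$ the arrival rate on $(0,\varepsilon s]$ is $\lambda(1+1/\varepsilon)$. Hence $dQ/dP$ has second moment $e^{\lambda s/\varepsilon}$ under $P$. By the Cauchy–Schwarz inequality, for every event $\mathcal E$,

$$Q(\mathcal E)\ge\tfrac14\quad\text{implies}\quad P(\mathcal E)\ge\tfrac1{16}e^{-\lambda s/\varepsilon}. \tag{14}$$

By Lemma 7 and independence, the hypotheses of Lemma 6 hold with probability at least $1/4$.

A regular burst contains a customer with service time at least $y_\infty$. By Lemma 6, this customer has $V_n\ge s_n-(1+\varepsilon)s\ge ps_n/4$. Apply (14) to the event that some customer entering in $(0,\varepsilon s]$ has $V_n\ge ps_n/4$. This gives

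$$\lambda\varepsilon s\,P(V_n\ge ps_n/4)\ge\tfrac1{16}e^{-\lambda s/\varepsilon},$$

and the first assertion follows from (6).

For the second assertion, let $\mathcal E_v$ be the event that for all $k\le n$

$$\Delta_k(v-t,v)\le\varepsilon(t\vee s_k)\quad\text{for }t>0,\qquad\quad\Delta_k(v,v+t)\ge pt/2\quad\text{for }s\le t<s_k/2.$$

Under the hypotheses of Lemma 6, $\mathcal E_0$ occurs in the perturbed line. Indeed, its first part concerns only times up to 0 and follows from (7). For the second part, note that $s\le t<s_k/2$ implies $t<s_k-s$. So the marked customers with service time at least $y_\infty$ that entered in $(0,t]$ are all still in stations $1,\dots,k$ at time $t$. By (7) and regularity, their total service time is at least $(p-C\varepsilon)(t+s)\ge pt/2$, where $C$ does not depend on $\varepsilon$. Thus (14) applies to $\mathcal E_0$.

Now let $s\le t<s_n/2$, and let $k$ be the first index with $t<s_k/2$. Then $s_k\le2gt$. On $\mathcal E_0\cap\mathcal E_t$ we would have

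$$pt/2\le\Delta_k(0,t)\le2g\varepsilon t,$$

which is impossible for $\varepsilon<p/(4g)$. The events $\mathcal E_{js}$ with integers $0\le j<s_n/(2s)$ are therefore disjoint. By stationarity they have equal probability under $P$. Hence

$$\tfrac1{16}e^{-\lambda s/\varepsilon}\le P(\mathcal E_0)\le2s/s_n\le Cg^{-n}.$$

Since $s\ge1$, this gives $s\ge cn$. ∎

**Proof of Theorem 1** Take $s=c'n$, where $c'>0$ is smaller than the constant in the second assertion of Proposition 8. For large $n$, condition (13) must then fail. Since $\sum_kk^{-3/2}<3$, there is a $k\le n$ with

$$k^2P(V_k>\kappa c'ng^k/k^2)^{1/2}\ge\tfrac13\kappa k^{-3/2}.$$

This is (2). For this $k$, Proposition 3 gives

$$cng^kk^{-9}\le EV_k\le CG^{2k}. \tag{15}$$

Hence $k\ge c\log n$, and (i) is proved.

In particular $k\to\infty$ as $n\to\infty$, so (15) shows that $\limsup_k(EV_k)^{1/k}\ge g$. It also shows that $EV_n\ge EV_k\ge n^{1+c}$ for large $n$. The upper bound in (ii) is part of Proposition 3.

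For (iii), fix $n$. Condition (13) holds for all sufficiently large $s$. Letting $s\to\infty$ in the first assertion of Proposition 8 gives $\overline{dr}(V_n)\le Cg^{-n}$. The lower bound is again part of Proposition 3. ∎

## 4 Proof of Theorem 2

An atom at $x_F$ allows us to use Lemma 6 with constant weights. This leads to an almost sure statement. We call a customer *maximal* if its service time is $x_F$.

**Proposition 9.** *If $P(B=x_F)>0$, then almost surely every maximal customer has $\limsup_nV_n^{1/n}\ge g$.*

**Proof** By (F3), a maximal customer never overtakes a customer that entered earlier. Since $V_n\to\infty$, the value of $\limsup V_n^{1/n}$ is non-decreasing along the sequence of maximal customers. By stationarity and ergodicity, it almost surely equals one constant $H$ for all of them.

Suppose that $H<g$. Take $w_k=1$, and choose $\varepsilon$ so small that Lemma 6 applies and $\gamma=1/(1-p+\sqrt\varepsilon)>H$. Then $s_k=s\gamma^k$.

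Fix a small $\delta>0$, and call a maximal customer *slow* if $V_k>\delta s_k$ for some $k$. Since $\gamma>H$, the fraction of slow customers tends to zero as $s\to\infty$. Take $s$ large. By the maximal ergodic inequality and Lemma 5, the following holds with probability at least $1/2$: for all $t$, both $\|\mathcal A(t)-\lambda|t|F\|$ and the total service time of the slow customers entering in $I_t$ are at most $\delta(|t|\vee s)$.

On this event, suppose that a customer entered at $t-\delta s_k-v$, with $v>0$, and is in stations $1,\dots,k$ at time $t$. Then all maximal customers entering in $(t-\delta s_k-v,\,t-\delta s_k]$ are slow. Comparing the two bounds on their total service time gives

$$pv\le C\delta\big((|t|\vee s_k)+v\big),$$

so $v\le C\delta(|t|\vee s_k)$. The customers in stations $1,\dots,k$ at time $t$ therefore have total service time at most $C\delta(|t|\vee s_k)$. Applying this at times 0 and $t$, we see that the line is $\infty$-quiet if $\delta$ is small enough.

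By Lemma 6, with positive probability the perturbed line contains a maximal customer with $V_k\ge s\gamma^k-2s$ for all $k$. The law of the perturbed input is absolutely continuous with respect to that of the original input. So the original line also contains such a customer with positive probability. This contradicts $H<\gamma$. ∎

For the exact decay rate we exhibit arrival rates along which the bound of Proposition 3 is attained.

**Proposition 10.** *If $B$ is deterministic, then $\overline{dr}(V_n)\le\theta_n$.*

**Proof** We may assume that $B=1$. In this proof constants may depend on $n$.

The function $h$ increases up to its maximum at $\beta^*=\log(1/\lambda)$, and $\Phi$ is its inverse on $[0,h(\beta^*)]$. Since $\beta^*>h(\beta^*)$, continuity and induction on $n$ show that $\theta_n+\varphi_{n-1}(\theta_n)=h(\beta^*)$. Put $\beta_k=\varphi_{n+1-k}(\theta_n)$ and $\lambda_k=\lambda e^{\beta_k}$. Then

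$$h(\beta_k)=\theta_n+\beta_{k+1},\qquad\beta_{n+1}=0,\qquad1=\lambda_1>\lambda_2>\dots>\lambda_{n+1}=\lambda.$$

Let $d_0=0$, $d_1=1$ and $d_k=d_{k-1}/(1-\lambda_k)$ for $2\le k\le n$. Put $T_k=d_0+\dots+d_k$. Let $\alpha$ be the continuous function with $\alpha(0)=0$ and slope $\lambda_k$ on $(T_{k-1},T_k)$. Since $\lambda_kd_k=d_k-d_{k-1}$, we have $\alpha(T_k)=d_k$ and

$$\sum_{k=1}^nd_k(\lambda_k\beta_k-\lambda_k+\lambda)=\sum_{k=1}^n\big(d_k\theta_n+d_k\beta_{k+1}-d_{k-1}\beta_k\big)=\theta_nT_n. \tag{16}$$

Let a tagged customer enter at time 0 and leave station $k$ at time $t_k$. Fix a small $\delta>0$. Under $Q_x$, let the arrival rate be $1+\delta$ on $(0,x]$, $\lambda_k$ on $(xT_{k-1},xT_k]$ for $2\le k\le n$, and $\lambda$ elsewhere. Consider the event on which

- $t_1>x$;
- $|A[0,t]-x\alpha(t/x)-\delta(t\wedge x)|\le x^{3/4}$ for $0\le t\le xT_n$;
- $\log(dQ_x/dP)\le(\theta_nT_n+C\delta)x$.

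Under $Q_x$, the first condition holds with at least the probability that an M/D/1 busy period at load $1+\delta$ is infinite. The other two hold with probability tending to one, by Doob's inequality, the law of large numbers and (16). So the $Q_x$-probability of the event stays bounded away from zero.

We show that $t_n\ge xT_n-O(x^{3/4})$ on this event. We may suppose that $t_n\le xT_n$. Let $N_k(t)$ be the number of customers in stations $1,\dots,k$ just before time $t$, with $N_0=0$. We claim that

$$N_k(t)=O(x^{3/4})\qquad\text{for }t_k<t\le xT_n. \tag{17}$$

Assume this for $k-1$. By (F2), $W_k(t_k-)=0$. The customers at station $k$ just before $t$, if there are any, thus belong to a busy period that began at some time $u\ge t_k>x$. The number of arrivals at station $k$ in $[u,t)$ is at least $t-u$. It is also at most

$$N_{k-1}(u)+A[u,t)\le\lambda_2(t-u)+O(x^{3/4}).$$

Since $\lambda_2<1$, both $t-u$ and this number are $O(x^{3/4})$. This proves (17).

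Let $k\ge2$. By (F3), no customer entering at or after time 0 reaches station $k$ before $t_{k-1}$. Those that reach it before $t_k$ have been fully served there by $t_k$. Hence

$$t_k-t_{k-1}\ge A[0,t_k)-N_{k-1}(t_k)\ge x\alpha(t_k/x)-O(x^{3/4}).$$

The function $t-\alpha(t)$ has slope at least $1-\lambda_2$ on $[1,T_n]$, and it takes the value $T_{k-1}$ at $T_k$. Starting from $t_1>x$, induction gives $t_k\ge xT_k-O(x^{3/4})$ for all $k\le n$.

Returning to the original measure, we obtain

$$\liminf_{x\to\infty}\frac1x\log P\big(V_n>(T_n-\delta)x\big)\ge-\theta_nT_n-C\delta.$$

Letting $\delta\downarrow0$ completes the proof. ∎

**Proof of Theorem 2** Part (i) follows from the choice $a=x_F$ in Section 2 and from Proposition 9.

For deterministic service times $g=G$. The tail bound of Proposition 3 gives $EV_n\le CnG^n$. By the Borel–Cantelli lemma, it also gives $V_n\le CnG^n$ for all large $n$, almost surely. Together with part (i) and Theorem 1, this identifies both upper limits.

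Combining the same tail bound with (2) gives $ck^{-7}\le CG^k\exp(-cn/k^2)$. Hence the index in (2) satisfies $k\ge cn^{1/3}$, and (15) yields $EV_n\ge\exp(cn^{1/3})$ for large $n$. The statements about the decay rate follow from Propositions 3 and 10. ∎

## 5 Discussion

PS and preemptive LIFO are symmetric disciplines. A line of such stations has a product-form equilibrium, even when customers keep their service times; see Kelly [10, Chapter 3] and Barbour [4]. Hence $EV_n=nEB/(1-\rho)$ for both. At a single station with light-tailed service times, LIFO and FB have the same decay rate [14]. Their mean sojourn times along a line nevertheless grow in entirely different ways.

FIFO lines with retained service times have been studied by several authors; see [6, 7, 13]. Number the customers in order of entry, and let $v_j$ be their entry times, with $v_0=0$. The sojourn time of customer 0 is

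$$V_n^{\mathrm{FIFO}}=\max_{j\le l\le0}\Big(v_j+\sum_{i=j}^0B_i+(n-1)B_l\Big).$$

Suppose that $B$ has an exponential moment, and take $\theta=c/n$ with $c$ small. Replacing the maximum by a sum gives

$$Ee^{\theta V_n^{\mathrm{FIFO}}}\le Ee^{n\theta B}\sum_{m\ge0}(m+1)\Big(\frac{\lambda Ee^{\theta B}}{\lambda+\theta}\Big)^m\le Cn^2.$$

Thus $\underline{dr}(V_n^{\mathrm{FIFO}})\ge c/n$ and $EV_n^{\mathrm{FIFO}}=O(n\log n)$.

Mandjes and Nuyens [14] observed that, for certain gamma distributions, FB has the best queue length and the worst decay rate. In a long line the advantage is lost. By Theorem 1, for light-tailed service times and all sufficiently large $n$, FB has a larger mean sojourn time than FIFO, PS and LIFO. Its decay rate is smaller than that of FIFO by a factor exponential in $n$.

It matters that customers keep their service times. If exponential service times are drawn afresh at each station, the queue lengths under FB form a Jackson network [9], and $EV_n$ is linear in $n$.

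Two questions remain open. First, we have proved the exponential lower bound on $EV_n$ only for infinitely many $n$. For all large $n$ we have the weaker bounds $n^{1+c}$ and, for deterministic service times, $\exp(cn^{1/3})$. We do not know whether $(EV_n)^{1/n}$ converges. Second, our argument does not cover service times with infinite variance. For a Pareto tail of index below two, the mean remaining service time at a large age $a$ exceeds $a$, so the proof of Lemma 4 does not apply.
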